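# ON THE CONVERGENCE OF λ-BISECTION IN THE CONICAL ALGORITHM FOR D.C. PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Thoai's conical algorithm for minimizing a d.c. function $f-g$ over a convex set $F\subset\mathbb R^n$ comes with a heuristic division rule, λ-bisection, which halves the edge carrying the two largest components of the solution of the bounding linear program. We determine when this rule converges for polyhedral $f$ and $F$. For $n=1$ it always does. For $n=2$ it does so for almost every translate of the starting simplex and every convex $g$, although the exceptional translations can have Hausdorff dimension arbitrarily close to 2. For every $n\ge3$ there is an open set of concave quadratic programs and starting cones on which the algorithm, started from the exact feasible polyhedron, never stops, and neither of its bounds tends to the optimal value.*

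**Key words.** D.c. programming, concave minimization, conical algorithm, λ-bisection, doubling map.

## 1. INTRODUCTION

A conical algorithm must decide, at each iteration, how to divide a cone. Bisection of a longest edge is safe, because nested cones shrink to a ray, but it ignores the linear program which has just been solved. Rules that use this program are harder to analyse. For the radial division through its solution (ω-subdivision), convergence over polytopes was proved by Jaumard and Meyer [2] and by Locatelli [4]. Kuno and Ishihama [3] gave another proof and introduced a convergent ω-bisection, in which an edge is cut at a point determined by that solution.

Thoai [5, Section 7] proposed a simpler rule, called *λ-bisection*: take the two largest components of the solution $\lambda$ and cut the corresponding edge at its midpoint. He reported good computational results and noted that convergence is not guaranteed. The results just quoted do not cover this rule, and we know of neither a convergence proof nor a counterexample for it. The purpose of this article is to find out whether its failure is impossible, possible but exceptional, or stable under perturbation of the data. Each of the three answers occurs, according to the dimension.

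We consider the problem

$$(P)\qquad \min\{f(x)-g(x):x\in F\},$$

where $f,g$ are finite convex functions on $\mathbb R^n$, under the following assumption.

**(A1)** The function $f$ is polyhedral, $F$ is a polytope, and a point $x^0\in\operatorname{int}F$ is given.

The algorithm works with the equivalent concave program

$$(P1)\qquad \min\{\varphi(z)=t-g(x):z=(x,t)\in D\},\qquad D=\{(x,t):x\in F,\ f(x)\le t\},$$

whose optimal value we denote by $\gamma^*$. Our results are as follows.

- For $n=1$ the algorithm always converges. For $n=2$ it converges unless certain barycentric ratios of a vertex of $D$ have binary expansions with bounded runs of equal digits. This excludes a null set of translates of the starting simplex, independent of $g$ (Theorem 1).
- For $n\ge3$ there is a strictly concave quadratic program, with a starting cone, on which the algorithm fails, as it does for all nearby data (Theorem 2). The algorithm is started here from the exact polyhedron $D$, with a large cap on the $\gamma$-extensions. Even the best feasible value stays away from $\gamma^*$.
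- For $n=2$ the same failure occurs on sets of translations of dimension arbitrarily close to 2 (Theorem 3).

The reason for the change at $n=3$ is geometric. For $n=2$, a bad sequence of cones must close in on a vertex of $D$, and the components of $\lambda$ then follow a single orbit of the doubling map. For $n\ge3$ it can travel along an edge of $D$. There are then many orbits to choose from, and one bad orbit is enough.

Section 2 describes the algorithm, and Section 3 studies nested sequences of cones. The case $n\le2$ is treated in Section 4. Section 5 contains the construction in the plane on which the examples of Section 6 are based.

## 2. THE CONICAL ALGORITHM WITH λ-BISECTION

We recall the method of [5]. Choose an $n$-simplex $S_0\supset F$ and numbers $\bar t,t_0$ with $\max_Ff\le\bar t<t_0$. (The choice in [5] is $\bar t=\max_{S_0}f$.) Put

$$z^0=(x^0,t_0),\qquad T_0=\{(x-x^0,\bar t-t_0):x\in S_0\},$$

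and $K(T)=z^0+\operatorname{cone}T$ for an $n$-simplex $T\subset T_0$. The starting cone $K_0=K(T_0)$ contains the graph of $f$ over $F$, hence all vertices of $D$ and all optimal solutions.

The method also keeps a polyhedron $P\supset D$ with $P\cap K_0$ bounded. We assume

**(A2)** $D$ is given by a finite list of linear inequalities, and every $P$ is defined by a part of this list.

The choice $P=D$ is allowed.

Fix the cap $\theta_1>0$ of the $\gamma$-extensions. For $\gamma\le\gamma^0:=f(x^0)-g(x^0)$, let $N_\gamma$ be the gauge of the convex set

$$\{v:\varphi(z^0+v)\ge\gamma\}\cap(1+\theta_1)(D-z^0),$$

which has $0$ in its interior. The function $N_\gamma$ is sublinear and nondecreasing in $\gamma$. On $T_0$ it lies between two positive constants independent of $\gamma$.

Let $K=K(T)$, $T=[v^1,\dots,v^{n+1}]$. Let $z^i$ be the point where the $i$-th edge of $K$ meets $\partial D$, and let $\gamma(K)$ be the minimum of the current upper bound and the values $\varphi(z^i)$. The $\gamma$-extensions are the points $\bar z^i=z^0+v^i/N_{\gamma(K)}(v^i)$. One computes a basic optimal solution $\lambda$ of

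$$c=\max\Big\{\sum_i\lambda_i:\ z^0+\sum_i\lambda_i(\bar z^i-z^0)\in P,\ \lambda\ge0\Big\},\tag{2.1}$$

and puts $\hat z=z^0+\sum_i\lambda_i(\bar z^i-z^0)$ and

$$\mu'(K)=\begin{cases}\gamma(K),&c\le1,\\ \min_i\varphi\big(z^0+c(\bar z^i-z^0)\big),&c>1.\end{cases}\tag{2.2}$$

The bound $\mu(K)$ is the larger of $\mu'(K)$ and the bound of the parent of $K$, if there is one.

Let $h$ be the linear form with $h(v^i)=N_{\gamma(K)}(v^i)$ for all $i$. Then (2.1) maximizes $h(z-z^0)$ over $K\cap P$. If $\hat z=z^0+s\sum_i\beta_iv^i$ with $\sum_i\beta_i=1$, then

$$\lambda_i=s\,\beta_i\,N_{\gamma(K)}(v^i).\tag{2.3}$$

**Algorithm 1.** Start with the upper bound $\gamma^0$ and the list $\{K_0\}$, and compute $\mu(K_0)$. Throughout, update the upper bound with the points $z^i$ and with $\hat z$, or, if $\hat z\notin D$, with the point where $[z^0,\hat z]$ leaves $D$. At iteration $j$, let $\bar\gamma_j$ be the upper bound and do the following.

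1. Select from the list a cone $K$ with the least bound $\bar\mu_j=\mu(K)$. Stop if $\bar\mu_j\ge\bar\gamma_j$.
2. If the point $\hat z$ of $K$ is not in $D$, add to $P$ an inequality of $D$ violated by $\hat z$.
3. (*λ-bisection*) Let $\lambda_{i_1},\lambda_{i_2}$ be the two largest components of $\lambda$. Bisect $T$ at $\frac12(v^{i_1}+v^{i_2})$, replace $K$ by the two subcones, and compute their bounds.

Ties, including ties among zero components, may be broken arbitrarily.

The numbers $\bar\mu_j$ are nondecreasing, the numbers $\bar\gamma_j$ are nonincreasing, and $\bar\mu_j\le\gamma^*\le\bar\gamma_j$. We say that the algorithm *converges* if it stops or if both sequences tend to $\gamma^*$. We say that it *fails* if it does not stop and

$$\lim_j\bar\mu_j<\gamma^*<\lim_j\bar\gamma_j.$$

## 3. NESTED SEQUENCES OF CONES

A *branch* is an infinite sequence of generated cones $K_k=K(T_k)$, each a child of the preceding one. We give the index $k$ to the objects belonging to $K_k$, and write $N_k=N_{\gamma(K_k)}$.

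Since $\gamma(K_k)$ is nonincreasing, $N_k$ decreases to a sublinear function $N$. The convergence is uniform on $T_0$ by Dini's theorem. Comparing values at the vertices of $T_j$ gives

$$h_j\le h_k\ \text{ on }T_j\qquad(j\ge k).\tag{3.1}$$

Hence $c_k$ is nonincreasing. Moreover $c_k>1$, since $K_k$ is divided. We call the branch *bad* if $\lim c_k>1$.

**Proposition 1.** *If no branch is bad, then Algorithm 1 converges. On a bad branch there is $\varepsilon>0$ such that, for large $k$, we have $\hat z_k\in D$ and*

$$\sum_i\beta_{k,i}N(v^{k,i})-N\Big(\sum_i\beta_{k,i}v^{k,i}\Big)\ge\varepsilon.\tag{3.2}$$

*Proof.* If the algorithm does not stop, it generates a branch, by König's lemma. At the iteration $j$ which divides $K_k$ we have $\bar\gamma_j-\bar\mu_j\le\gamma(K_k)-\mu'(K_k)$. The points $\bar z^{k,i}$ are bounded and satisfy $\varphi(\bar z^{k,i})\ge\gamma(K_k)$. So $c_k\to1$ implies $\bar\gamma_j-\bar\mu_j\to0$ by (2.2).

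By (A2), $P$ changes only finitely often. Step 2 then shows that $\hat z_k\in D$ for large $k$. Such a point is used to update the upper bound, so $N(\hat z_k-z^0)\le1$, whereas $h_k(\hat z_k-z^0)=c_k$. Since the factors $s_k$ in (2.3) are bounded and $N_k\to N$ uniformly, (3.2) follows on a bad branch. □

For $u,v\in T_0$ put

$$e(u,v)=\tfrac12\big(N(u)+N(v)\big)-N\big(\tfrac12(u+v)\big)\ge0.$$

This number vanishes exactly when $N$ is affine on $[u,v]$. The next proof adapts the device of [2] and [3], in which $h_k$ is replaced by a dual form of bounded norm.

**Proposition 2.** *Let $e_k$ be the value of $e$ at the ends of the edge of $T_k$ which is bisected. Then $e_k\to0$ along every branch.*

*Proof.* For large $k$ we have $\hat z_k\in D$, as above. Since $c_k>1$, the point $\hat z_k$ is then not on an edge of $K_k$. So both ends of the bisected edge have positive $\lambda$-components.

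Duality in (2.1) gives a linear form $\ell_k$ with three properties:

- $\ell_k\le c_k$ on $D-z^0$;
- $\ell_k\ge h_k$ on $T_k$;
- $\ell_k(v^{k,i})=N_k(v^{k,i})$ whenever $\lambda_{k,i}>0$.

As $z^0\in\operatorname{int}D$, the norms of the $\ell_k$ are bounded by some $L$.

Let $m_k$ be the midpoint used to divide $T_k$. It suffices to prove $h_k(m_k)-N_k(m_k)\to0$. Suppose this difference is at least $\varepsilon'>0$ on an infinite index set $J$, along which we may assume that $m_k$ converges.

At most $n+1$ of the points $m_k$ remain vertices forever. So for every large $k\in J$ there is $l>k$ such that $m_k$ is an end of the bisected edge of $T_l$. Then $\ell_l(m_k)=N_l(m_k)$. For $j\in J$ with $j\ge l$, (3.1) gives

$$h_j(m_j)\le h_l(m_j)\le\ell_l(m_j)\le N_l(m_k)+L\|m_j-m_k\|.$$

Thus $\varepsilon'\le N_l(m_k)-N_j(m_j)+L\|m_j-m_k\|$. The right side tends to $0$ as $k\to\infty$, a contradiction. □

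## 4. CONVERGENCE FOR $n\le2$

Let $E$ be the set of $\tau\in(0,1)$ with $\inf_{k\ge0}\operatorname{dist}(2^k\tau,\mathbb Z)>0$. These are the numbers whose binary expansions have bounded runs of equal digits, so $E$ is a Lebesgue null set.

The *trace* of a vertex $z$ of $D$ is the point of $T_0$ on the ray through $z-z^0$. For $n=2$, a triangle is called *dyadic* if it arises from $T_0$ by finitely many midpoint bisections of edges.

**Theorem 1.** *Assume (A1) and (A2).*

*(i) If $n=1$, Algorithm 1 converges.*

*(ii) Let $n=2$. Suppose that whenever the trace of a vertex of $D$ is interior to a dyadic triangle, its barycentric coordinates in that triangle satisfy $\beta_i/(\beta_i+\beta_j)\notin E$ for all $i\ne j$. Then Algorithm 1 converges for every convex $g$.*

*(iii) For fixed $D,z^0,\bar t,S_0$, the hypothesis of (ii) holds for the starting simplex $S_0+u$ for almost every $u\in\mathbb R^2$ with $F\subset S_0+u$.*

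*Proof.* Consider a bad branch and put $I=\bigcap_kT_k$. Every limit point of the vertex tuples of $T_k$ has convex hull $I$. By (3.2), $N$ is not affine on $I$. For $n=1$ the set $I$ is a point, which proves (i).

Let $n=2$. The areas of the $T_k$ tend to zero, so $I$ is a segment. We proceed in three steps.

*Step 1: for large $k$, all three components of $\lambda_k$ are positive.* If only two are positive, they belong to the bisected edge. The difference between the chord of $N$ and $N$ is concave and nonnegative on this edge, so its value at the midpoint is at least half of its maximum. Then (3.2) gives $e_k\ge\varepsilon/2$. By Proposition 2 this happens only finitely often.

*Step 2: eventually one vertex is never an end of the bisected edge.* Suppose not. Then the following occurs for infinitely many $k$, with suitable numbering: $T_k=[v^1,v^2,v^3]$ is bisected at $m=\frac12(v^1+v^2)$, the next triangle is $T_{k+1}=[v^1,m,v^3]$, and its bisected edge is $[v^1,v^3]$ or $[m,v^3]$.

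Pass to a limit along a subsequence, keeping the same letters. Then

$$\operatorname{conv}\{v^1,v^2,v^3\}=\operatorname{conv}\{v^1,m,v^3\}=I.$$

By Proposition 2, $N$ is affine on $[v^1,v^2]$, and also on $[v^1,v^3]$ or $[m,v^3]$. If $v^1=v^2$, these last two segments equal $I$. Otherwise $v^2\in[m,v^3]$ and $I=[v^1,v^3]$. In that case $N$ is affine on the overlapping segments $[v^1,v^2]$ and $[m,v^3]$. In both cases $N$ is affine on $I$, a contradiction.

*Step 3: the doubling map.* For large $k$ we now have $T_k=[v^{k,1},v^{k,2},v^3]$, where the segments $[v^{k,1},v^{k,2}]$ are successive halves shrinking to a point $v$. Write $v=\tau_kv^{k,1}+(1-\tau_k)v^{k,2}$. With consistent numbering, $\tau_{k+1}\equiv2\tau_k\pmod 1$.

The point $\hat z_k$ is a vertex of $K_k\cap P$, and it is interior to $K_k$ by Step 1. So it is a vertex of $P$. As it lies in $D$, it is a vertex of $D$.

There are finitely many such vertices. Hence, for large $k$, the trace of $\hat z_k$ lies in $\bigcap_jT_j=[v,v^3]$. Its coordinates in $T_k$ are

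$$\big((1-\beta_3)\tau_k,\ (1-\beta_3)(1-\tau_k),\ \beta_3\big),$$

where $\beta_3$ takes only finitely many values, all in $(0,1)$.

The division rule gives $\lambda_{k,1},\lambda_{k,2}\ge\lambda_{k,3}$. By (2.3), $\tau_k$ and $1-\tau_k$ are therefore bounded below by a positive constant. Thus $\tau_k\in E$ for large $k$, contrary to the hypothesis. Proposition 1 now gives (ii).

For (iii), fix a vertex of $D$ and a sequence of bisections. The barycentric coordinates of the trace in the resulting triangle are an invertible affine function of $u$. By Fubini's theorem, a ratio lies in $E$ only for a null set of $u$. There are countably many choices. □

## 5. BISECTION OF TRIANGLES ALONG A LINE

Consider a plane with coordinates $(a,y)$, and direct the line $a=0$ by increasing $y$. Suppose the line crosses a triangle and avoids its vertices. It then has an *entry edge* $[u^p,u^q]$ and an *exit edge* $[u^q,u^r]$.

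Let $p,q,r>0$ be the values of $|a|$ at $u^p,u^q,u^r$. We call $(p,q,r)$, taken up to a positive factor, the *state* of the triangle. Put

$$\tau=\frac p{p+q},\qquad\alpha=q+r.$$

The entry point has the weights $1-\tau$ and $\tau$ on the entry edge.

If $p\neq q$, bisect the entry edge and keep a half which is crossed by the line. There are three possible *moves*:

$$\begin{aligned}
\mathsf A&:(p,q,r)\mapsto\big(\tfrac{p-q}2,\,q,\,r\big)&&(p>q),\\
\mathsf B&:(p,q,r)\mapsto\big(p,\,\tfrac{q-p}2,\,r\big)&&(p<q),\\
\mathsf C&:(p,q,r)\mapsto\big(\tfrac{q-p}2,\,r,\,q\big)&&(p<q).
\end{aligned}$$

Moves $\mathsf A$ and $\mathsf B$ keep the entry point, halve $p+q$, and double $\tau$ modulo 1. Move $\mathsf C$ takes the other half, which the line enters through the new edge. It keeps the exit edge and $\alpha$. Each move halves the area.

We need an infinite sequence of moves which keeps $\tau$ away from 0 and 1. The triangles must also not flatten too fast, since a curved objective function will be interpolated on them. Put

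$$\Omega=\{(p,q,r):p<q,\ \tfrac12<r/q<2\},\qquad\Omega'=\Omega\setminus\{(1,3,3)\}.$$

Then $\mathsf C(\Omega)\subset\Omega$, the map $\mathsf C$ is injective, and it fixes $(1,3,3)$. A number is called dyadic if it is a rational whose denominator is a power of 2.

**Proposition 3.** *From every state in $\Omega'$, finitely many moves lead to a state in $\Omega$ such that neither it nor any of its $\mathsf C$-iterates has a dyadic $\tau$.*

*Proof.* With $p^*=(2r-q)/3$ we have

$$\mathsf C^{2k}(p,q,r)=(p_k,q,r),\qquad p_k=p^*+4^{-k}(p-p^*).$$

Suppose first that $p\ne p^*$. If $\tau$ is dyadic for two values of $k$, then $p/q$ and $p^*/q$ are rational, and the 2-adic valuation of $p_k/q$ tends to $-\infty$. But for dyadic $\tau\in(0,1)$ the valuation of $\tau/(1-\tau)$ is zero. So only finitely many even iterates have a dyadic $\tau$.

By injectivity, $\mathsf C(p,q,r)$ is not fixed by $\mathsf C^2$ either, and the same argument applies to the odd iterates. A sufficiently high iterate is the required state.

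Now let $p=p^*$. The state is $(\tau,1-\tau,\frac12+\tau)$ with $\tau\neq\frac14$, and $\mathsf C$ replaces $\tau$ by $\frac12-\tau$. So we may assume $\tau<\frac14$. Moves $\mathsf B,\mathsf C$, in this order, give

$$(\tfrac14-\tau,\ \tfrac12+\tau,\ \tfrac12-\tau).$$

For $\tau<\frac16$ this triple is in $\Omega$ and has $2r-q-3p=-\frac14$. For $\frac16\le\tau<\frac14$, one more move $\mathsf B$ gives $(\frac14-\tau,\frac18+\tau,\frac12-\tau)$, which is in $\Omega$ and has $2r-q-3p=\frac18$. Either way we are in the first case. □

Define

$$X_0=\big\{(p,q,1):p\in[0,\tfrac27]\cup[\tfrac38,\tfrac12],\ \tfrac23\le q\le\tfrac{11}6\big\},\qquad X=\mathsf C(X_0),$$

using the formula for $\mathsf C$ also when $p=0$. Then $X$ is a compact subset of $\Omega'$.

**Proposition 4.** *From every state in $\Omega'$ there is a finite sequence of moves which ends in $X$ and multiplies each of the quantities $\operatorname{area}/\alpha^2$ and $\alpha^3/\operatorname{area}$ by at most $\frac14$.*

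*Proof.* Apply the moves of Proposition 3, and then $l$ moves $\mathsf C$, with $l$ to be chosen. We reach a triple $(p,q,r)\in\Omega$ with non-dyadic $\tau$. In $\Omega$, the numbers $q$, $r$ and $p+q$ are comparable to $\alpha$, with absolute constants.

Let $\tau_j$ be the fractional part of $2^j\tau$. There are arbitrarily large $j$ with

$$\tau_j\in(0,\tfrac15]\cup[\tfrac3{10},\tfrac12).\tag{5.1}$$

Indeed, $\tau_j<\frac12$ infinitely often. If $\tau_j\in(\frac15,\frac14)$, then $\tau_{j+1}\in(\frac25,\frac12)$. If $\tau_j\in(\frac14,\frac3{10})$, then $\tau_{j+2}\in(0,\frac15)$.

Take $j\ge2$ satisfying (5.1). Make $j$ moves of type $\mathsf A$ or $\mathsf B$, and then one move $\mathsf C$. The result is

$$p'=2^{-j}(p+q)(\tfrac12-\tau_j),\qquad q'=r,\qquad r'=2^{-j}(p+q)(1-\tau_j).$$

Here $q'>r'$, and $p'/r'\in(0,\frac27]\cup[\frac38,\frac12)$ by (5.1).

Next apply $\mathsf B$ as long as the second entry exceeds $\frac43r'+p'$. After $i\ge0$ such moves the triple is $(p',q'',r')$ with

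$$\tfrac23r'<q''\le\tfrac43r'+p',$$

so its state is in $X_0$. From $p'+q''=2^{-i}(p'+r)$ we get $i=j+O(1)$. A last move $\mathsf C$ leads into $X$.

Altogether the area has been multiplied by $2^{-l-2j+O(1)}$, and $\alpha$ by $2^{-j+O(1)}$. The $O(1)$ terms are bounded independently of $l$ and $j$. The two quantities in the statement are thus multiplied by $2^{-l+O(1)}$ and $2^{l-j+O(1)}$. Choose first $l$ and then $j$ large. □

The next step is a covering argument of the kind used for blenders in dynamics [1].

**Proposition 5.** *There are $\delta,M>0$ with the following property. Every triangle whose vertices are sufficiently close to $(1,0),(-2,0),(2,4)$ admits an infinite sequence of moves along which*

$$\delta\le\tau\le1-\delta,\qquad\operatorname{diam}^3\le M\cdot\operatorname{area},$$

*and the slopes $dy/da$ of the entry edges are at most $M$ in absolute value.*

*Proof.* The given triangle has the state $(1,2,2)\in\Omega'$. Let $Y\subset\Omega'$ be a compact neighbourhood of $X\cup\{(1,2,2)\}$.

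For each state in $Y$, take the sequence of moves from Proposition 4. On some compact neighbourhood of that state the same sequence is admissible, ends in $Y$, and multiplies both quantities by at most $\frac12$. Finitely many of these neighbourhoods cover $Y$. Starting in $Y$, we can therefore concatenate sequences from a finite collection indefinitely.

All intermediate states lie in one compact set of positive states. Hence the ratios between $p,q,r$ are bounded, which gives $\delta$. Also, for the successive triangles,

$$\sum_k\frac{\operatorname{area}_k}{\alpha_k^2}\le C,\qquad\frac{\alpha_k^3}{\operatorname{area}_k}\le C,\tag{5.2}$$

with $C$ uniform near the given triangle.

The slopes of the entry and exit edges of a triangle differ in absolute value by

$$\frac{2\operatorname{area}}{(p+q)(q+r)},$$

and these differences have a bounded sum by (5.2). Each move preserves one of the two slopes. So both slopes stay bounded. It follows that $\operatorname{diam}_k=O(\alpha_k)$, and (5.2) completes the proof. □

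## 6. EXAMPLES OF FAILURE

In this section $f$ is affine, and Algorithm 1 starts with $P=D$. A *small perturbation* of the data is a small change of

- the coefficients of $f$ and of the inequalities defining $F$;
- $x^0$, $\bar t$, $t_0$ and the vertices of $S_0$, subject to the requirements of Section 2;
- the convex function $g$, in the $C^2$ norm on the ball $\|x\|\le20$.

**Theorem 2.** *For every $n\ge3$ there are a polytope $F\subset\mathbb R^n$, a strictly convex quadratic function $g$, starting data with $F\subset\operatorname{int}S_0$, and a number $\theta_0$ such that the following holds. With $f=0$, $P=D$ and any $\theta_1\ge\theta_0$, Algorithm 1 fails, and it fails for all sufficiently small perturbations of the data.*

*Proof. Step 1: the data.* Put $d=n-2$. Write $x=(a,y,w)$ with $w\in\mathbb R^d$, and let $W=w_1+\dots+w_d$ and $\mathbf 1=(1,\dots,1)$. Define $F$ by

$$-1\le y\le3,\qquad\pm a+w_1\le\eta,\qquad w_l\le\eta\ \ (l\ge2),\qquad w_l\ge\eta/2\ \ (l\ge1),$$

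and let

$$g(x)=\|w\|^2+\kappa^2y\Big(\frac{2w_1}\eta-1\Big)+\kappa^3(a^2+y^2).$$

This function is strictly convex for $0<\kappa<\eta^2$. Take

$$x^0=(0,-\tfrac12,\tfrac34\eta\mathbf 1),\qquad\bar t=0,\qquad t_0=H=\kappa^{-3}.$$

For a triangle $\Delta$ in the $(a,y)$-plane, let $S(\Delta)$ be the convex hull of $\Delta\times\{0\}$ and the $d$ points $(0,0,e_l)$, where $e_l$ are the unit vectors. Let $K[\Delta]$ be the corresponding cone. We take $S_0=S(\Delta_0)$ and use the triangles

$$\begin{aligned}
\Delta_0&=[(0,-4),(-11,0),(2,4)],&\Delta_1&=[(1,0),(-11,0),(2,4)],\\
\Delta_2&=[(1,0),(-5,0),(2,4)],&\Delta_*&=[(-5,0),(-11,0),(2,4)],\\
\Delta_3&=[(1,0),(-2,0),(2,4)].
\end{aligned}$$

Thus $\Delta_1$ is a half of $\Delta_0$. Bisecting the entry edge of $\Delta_1$ gives $\Delta_2$ and $\Delta_*$, and move $\mathsf B$ takes $\Delta_2$ to $\Delta_3$. The line $a=0$ enters $\Delta_1,\Delta_2,\Delta_3$ at $y=0$ and leaves $\Delta_3$ at $y=2$. It crosses $\Delta_*$ for $\frac{20}7\le y\le\frac{44}{13}$.

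Take $\delta,M$ from Proposition 5. We may assume that $\delta\le\frac1{13}$ and that $M$ also serves for the five triangles above. Choose $\eta$ small in terms of $\delta$ and $n$, in particular so that $\eta\le\delta/10$, $d\eta\le\frac1{10}$ and $F\subset\operatorname{int}S_0$. Then choose $\kappa$ small, and finally the size of the perturbation.

Constants in $O(\cdot)$ depend only on $n,\eta,M$. Terms $o(1)$ tend to zero with the perturbation, for fixed $\kappa$, uniformly over all cones considered.

Comparison of the vertices of $F$ shows that the unperturbed problem has the unique solution $x^*=(0,3,\eta\mathbf 1)$. Moreover $\gamma^*=-d\eta^2+O(\kappa^2)$. Every $\gamma(K)$ therefore belongs to $J=[-3d\eta^2,0]$, also after perturbation. Since $\frac{20}7<3/(1-d\eta)<\frac{44}{13}$, the point $(x^*,0)$ is interior to $K[\Delta_*]$. The same is then true of all optimal solutions of the perturbed problem.

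*Step 2: the branch.* For $x$ in the unperturbed $S_0$, let $v(x)$ be the point of the possibly perturbed $T_0$ with the same barycentric coordinates. We use $(s,sx)$ as linear coordinates for the vector $s\,v(x)$. In these coordinates a perturbation leaves the cones $K[\Delta]$ unchanged, and changes $D$ and $\varphi$ slightly.

Consider the $n$ inequalities

$$t\ge f(x),\qquad\pm a+w_1\le\eta,\qquad w_l\le\eta\ \ (l\ge2),\tag{6.1}$$

or their perturbations. They are active along an edge of $D$, which spans a line $\Gamma$. The projective map

$$z^0+s\,v(a,y,w)\mapsto\frac{(a,y)}{1-W}$$

sends $\Gamma$ to a line $a=\varepsilon_0+\varepsilon_1y$, with $\varepsilon_0,\varepsilon_1=o(1)$.

Apply Proposition 5 to $\Delta_3$, with $a-\varepsilon_0-\varepsilon_1y$ in place of $a$. We obtain triangles $\Delta_3\supset\Delta_4\supset\cdots$. For $\Delta=\Delta_k$ $(k\ge1)$ and for $\Delta=\Delta_*$, we have $\operatorname{diam}^3\le2M\cdot\operatorname{area}$, and the entry edge lies on a line

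$$y=y_\Delta+m_\Delta a,\qquad|m_\Delta|\le2M.$$

The entry point is $(0,y_\Delta)+o(1)$. Here $o(1)\le y_{\Delta_k}\le2+o(1)$ and $y_{\Delta_*}=\frac{20}7$. In Steps 3–5, $\Delta$ is one of these triangles or $\Delta_0$, and $\gamma\in J$ is arbitrary.

*Step 3: the objective of (2.1).* For the unperturbed data,

$$\varphi(z^0+s\,v(x))=H(1-s)-g\big(x^0+s(x-x^0)\big).\tag{6.2}$$

Choose $\theta_0$ so large that the gauge of $(1+\theta_0)(D-z^0)$ is below $\frac12$ on $T_0$. Solving $\varphi=\gamma$ for $s$ by the implicit function theorem gives

$$N_\gamma(v(x))=1+\frac{\gamma+g(x)}H+O(H^{-2})\quad\text{in }C^2(S_0).\tag{6.3}$$

This estimate persists under sufficiently small perturbations, with the unperturbed $g$ on the right.

A function of $C^2$ norm at most 1 has an affine interpolant on $S(\Delta)$ with coefficients $O(1)$. To see this, subtract its first-order Taylor polynomial at a vertex of $\Delta$. The remaining values on $\Delta$ are $O(\operatorname{diam}^2)$, while the barycentric coordinates of $\Delta$ have gradients of norm at most $\operatorname{diam}/(2\operatorname{area})$. The coefficients of $w$ are then determined by the values at the points $(0,0,e_l)$.

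The interpolant of $g-\kappa^3(a^2+y^2)$ is exactly $W-\kappa^2y$. Therefore

$$h(s\,v(x))=s\Big(1+\frac{\Lambda(x)}H\Big),\qquad\Lambda(x)=\gamma+W-\kappa^2y+R(x),\tag{6.4}$$

where $R$ is affine with coefficients $O(\kappa^3)$.

*Step 4: the solution of (2.1).* For the unperturbed data, the inequalities (6.1) are upper bounds on the linear forms

$$\ell_0=s,\qquad\ell_\pm=s\big(\pm a+w_1-\tfrac34\eta\big),\qquad\ell_l=s\big(w_l-\tfrac34\eta\big)\quad(l\ge2).$$

For $\Delta\ne\Delta_0$, the form

$$\Phi=s\big(y-m_\Delta a-y_\Delta(1-W)\big)$$

is nonnegative on the cone. For $\Delta_0$, take $\Phi=s(y+\frac12)$ instead, which is bounded below by the constraint $y\ge-1$.

These $n+1$ forms are a basis. Write

$$Hh=\pi_0\ell_0+\pi_+\ell_++\pi_-\ell_-+\sum_{l\ge2}\pi_l\ell_l-\sigma\Phi.$$

Comparing coefficients with (6.4) gives

$$\sigma=\kappa^2+O(\kappa^3),\qquad\pi_\pm=\tfrac12+O(\kappa^2),\qquad\pi_l=1+O(\kappa^2),\qquad\pi_0=H+O(1).$$

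All these multipliers are positive. Since $(m_\Delta,y_\Delta)$ ranges over a bounded set, they remain positive, uniformly in $\Delta$, when the constraints are slightly perturbed.

The $n+1$ corresponding constraints are simultaneously active at one point. For $\Delta\ne\Delta_0$ this is the point of $\Gamma$ mapped to the entry point of $\Delta$. For $\Delta_0$ it is the end of the edge of $D$ at which the constraint $y\ge-1$ is active. In both cases it equals $z^0+s\,v(\hat x)$, where

$$s=1+o(1),\qquad\hat x=(0,\hat y,\eta\mathbf 1)+o(1),\qquad
\hat y=\begin{cases}(1-d\eta)y_\Delta,&\Delta\ne\Delta_0,\\-1,&\Delta=\Delta_0.\end{cases}$$

This point lies in $K[\Delta]$, and it satisfies the other inequalities of $D$ strictly. Hence it is the unique solution $\hat z$ of (2.1).

For $\Delta_k$ with $k\ge1$, the barycentric coordinates of $\hat x$ are as follows:

- at least $0.8\delta$ at each end of the entry edge;
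- zero at the third vertex of $\Delta_k$;
- $\eta+o(1)$ at each point $(0,0,e_l)$.

By (2.3), (6.3) and $\eta\le\delta/10$, the rule bisects the entry edge.

For $\Delta_0$, the coordinates at $(0,-4)$, $(2,4)$, $(-11,0)$ tend to $\frac{19}{32},\frac{11}{32},\frac2{32}$ as $\eta\to0$. So the rule bisects at $(1,0)$. Thus, for every $k\ge0$, dividing $K[\Delta_k]$ produces $K[\Delta_{k+1}]$, whatever the upper bound may be.

*Step 5: the bounds.* We have $c=1+\Lambda(\hat x)/H+o(1)$, and

$$\Lambda(\hat x)=\gamma+d\eta-\kappa^2\hat y+O(\kappa^3)>0.$$

So $c>1$. The derivative of (6.2) with respect to $s$ is $-H+O(1)$ near $s=1$. Passing from an extension $\bar z^i$ to $z^0+c(\bar z^i-z^0)$ increases $s$ by $\Lambda(\hat x)/H+O(H^{-2})$. Consequently, for sufficiently small perturbations,

$$\mu'(K[\Delta])=\gamma-\Lambda(\hat x)+O(H^{-1})=-d\eta+\kappa^2\hat y+O(\kappa^3).\tag{6.5}$$

Now $\hat y\le2$ for all $\Delta_k$, whereas $\hat y>\frac52$ for $\Delta_*$. The ancestors of $K[\Delta_k]$ are the cones $K[\Delta_i]$ with $i<k$. Hence, for all $k$,

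$$\mu(K[\Delta_k])\le-d\eta+\tfrac94\kappa^2<\min\{\gamma^*,\ \mu(K[\Delta_*])\}.$$

At every iteration the list contains one of the cones $K[\Delta_k]$. So the algorithm never stops, $\lim\bar\mu_j<\gamma^*$, and $K[\Delta_*]$ is never selected.

It follows that every generated cone other than $K[\Delta_0]$, $K[\Delta_1]$ and $K[\Delta_*]$ misses the interior of $K[\Delta_*]$. The edges of these three cones, their points $\hat z$, and the initial point $(x^0,f(x^0))$ also lie outside this interior. All upper bounds thus come from the closed set $D\setminus\operatorname{int}K[\Delta_*]$. The function $\varphi$ attains its minimum on this set, which contains no optimal solution. Therefore $\lim\bar\gamma_j>\gamma^*$. □

Deleting the coordinate $a$ shows that the exceptional set in Theorem 1 cannot be dispensed with.

**Theorem 3.** *Let $n=2$ and $\zeta<2$. There are a rectangle $F$, a strictly convex quadratic $g$ and starting data, all rational, with the following property. For $f=0$, $P=D$ and all large $\theta_1$, the set of $u$ for which Algorithm 1 fails from the simplex $S_0+u$ contains $0$ and has Hausdorff dimension greater than $\zeta$.*

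*Proof.* Take an even $m\ge4$ with $2-2/m>\zeta$. Let $E_m$ consist of the numbers whose binary expansions are made of blocks of length $m$, each beginning with 01. This self-similar set contains $\frac13$, and has dimension $1-2/m$ in every neighbourhood of $\frac13$.

Any $m+1$ consecutive digits of $\tau\in E_m$ contain both a 0 and a 1. So $\operatorname{dist}(2^k\tau,\mathbb Z)\ge\delta:=2^{-m-1}$ for all $k$.

Use the construction of Theorem 2 with $x=(y,w)$, $d=1$, the coordinate $a$ omitted, and $\eta,\kappa$ rational. The triangles become intervals. Take

$$\Delta_0=[-4,4],\qquad\Delta_*=[0,4],\qquad F=[y_-,3]\times[\eta/2,\eta],\qquad y_-=-\tfrac43(1-\eta).$$

The optimal solution $(3,\eta,0)$ is interior to $K[\Delta_*]$ for small $u$.

Project the vertex $(y_-,\eta,0)$ of $D$ to $\Delta_0$ as in Step 2. For the starting simplex $S_0+u$, its image has the relative position

$$\tau(u)=\frac18\Big(4+\frac{y_--u_1}{1-\eta+u_2}\Big),\qquad\tau(0)=\frac13.$$

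Let $u$ be small with $\tau(u)\in E_m$, and let $\Delta_k$ be the successive halves of $\Delta_0$ containing this image.

Formula (6.4) holds on every subinterval, since interpolation on an interval needs no shape condition. The multiplier argument of Step 4 now uses the constraints $t\ge0$ and $w\le\eta$. As the third constraint it uses $y\ge y_-$ for $\Delta_k$, and the facet $\Phi=sy\geq0$ for $\Delta_*$. It shows that $\hat z=(y_-,\eta,0)$ for all $\Delta_k$, while for $\Delta_*$ the solution lies on that facet, with $\hat y=0$.

The two ends of $\Delta_k$ have barycentric weights at least $0.8\delta$, and the third weight is $\eta+o(1)$. So the rule always bisects $\Delta_k$. Formula (6.5) applies with $\hat y=y_-<-1$ for $\Delta_k$ and with $\hat y=0$ for $\Delta_*$. Failure follows as in Step 5.

Finally, $u\mapsto(\tau(u),u_2)$ is a diffeomorphism near $0$. The set of failing $u$ therefore has dimension at least $(1-2/m)+1$. □

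We close with some remarks.

a) The tolerance used in [5] does not remove the failure. There the extensions are taken at the level $\gamma-\varepsilon|\gamma|$. For $0<\varepsilon\le1$ this level still belongs to $J$, and the bounds (6.5) lie below $J$. The modified algorithm therefore never stops on our examples.

b) The *λ-radial division* of [5] uses a radial division when the largest component of $\lambda$ exceeds $1/(2n^2)$, and λ-bisection otherwise. As printed, this test is always passed, since $\sum_i\lambda_i>1$. If the test is applied to the smallest positive component instead, Theorems 2 and 3 hold for that rule as well. It suffices to take $\eta<1/(4n^2)$, so that every cone $K[\Delta_k]$ is λ-bisected.

c) The constants in Proposition 5 come from compactness. We give no numerical size for the open set in Theorem 2, and we do not claim that failure is frequent in practice. Also, Theorem 1 uses the finiteness of the vertex set of $D$. Whether its almost-everywhere conclusion holds for $n=2$ with curved $f$ or $F$, when outer approximation keeps creating new vertices, remains open.

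## REFERENCES

1. C. Bonatti and L. J. Díaz, *Persistent nonhyperbolic transitive diffeomorphisms*, Ann. of Math. **143** (1996), 357–396.
2. B. Jaumard and C. Meyer, *On the convergence of cone splitting algorithms with ω-subdivisions*, J. Optim. Theory Appl. **110** (2001), 119–144.
3. T. Kuno and T. Ishihama, *A convergent conical algorithm with ω-bisection for concave minimization*, J. Global Optim. **61** (2015), 203–220.
4. M. Locatelli, *Finiteness of conical algorithms with ω-subdivisions*, Math. Program. **85** (1999), 593–616.
5. N. V. Thoai, *Employment of conical algorithm and outer approximation method in d.c. programming*, Tạp chí Toán học (Journal of Mathematics) **22** (1994), no. 1–2, 71–85.
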